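# Viscosity iteration with stationary sequences of nonexpansive mappings: almost sure convergence and rate of escape

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the viscosity iteration $x_{n+1}=\alpha_ng_nx_n+(1-\alpha_n)T_nx_n$ when the nonexpansive mappings $T_n$ and the $\rho$-contractions $g_n$ form an integrable stationary ergodic sequence. The mappings need not converge or have a common fixed point. The space is separable and reflexive, with normal structure and a uniformly Gâteaux differentiable norm; every separable uniformly smooth space qualifies. Suppose that $\alpha_n$ decreases to $0$, $\sum\alpha_n=\infty$ and $n\alpha_n$ is bounded. If there is an integrable stationary orbit, we prove that $x_n$ is almost surely asymptotic in norm to the stationary orbit that solves a variational inequality. Otherwise the Cesàro means of $\|x_n\|$ tend to infinity almost surely. The bound on $n\alpha_n$ is necessary, even for independent projections onto hyperplanes of $\ell^2$. When the contractions are bounded by an integrable function, we also determine the linear rate of escape. For compositions of firmly nonexpansive and averaged mappings, this rate depends on the sequence $\{T_n\}$ only through the law of one term.

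**Keywords:** Viscosity approximation, nonexpansive mapping, accretive operator, pointwise ergodic theorem, stationary orbit.

**2020 MSC:** 47H09, 47H25, 47J25, 37A30.

## 1. Introduction and preliminaries

Throughout, $E$ is a real Banach space with dual $E^*$ and normalized duality mapping $J$. The norm is *uniformly Gâteaux differentiable* if, for each $y$, the quotient $(\|x+sy\|-\|x\|)/s$ converges as $s\to0$, uniformly for $\|x\|=1$. The space has *normal structure* if every bounded convex set $K$ with more than one point contains a point $x$ with $\sup_{y\in K}\|x-y\|<\operatorname{diam}K$. We work under the following assumption.

**(E)** $E$ is separable and reflexive, has normal structure, and has a uniformly Gâteaux differentiable norm.

Among separable spaces, (E) covers the uniformly smooth ones and the uniformly convex ones with a uniformly Gâteaux differentiable norm; see [8].

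Fix a nonempty closed convex set $C\subset E$. A mapping $G:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and a *$\rho$-contraction* if it is $\rho$-Lipschitz with $0\le\rho<1$. It is *averaged* if $G=(1-\beta)\mathrm{Id}+\beta N$ with $0<\beta<1$ and $N:C\to E$ nonexpansive. It is *firmly nonexpansive* if
$$\|Gx-Gy\|\le\|(1-s)(x-y)+s(Gx-Gy)\|,\qquad \forall x,y\in C,\ s\in(0,1).$$
The resolvents $(\mathrm{Id}+rA)^{-1}$ of an $m$-accretive operator $A$ are firmly nonexpansive.

For a nonexpansive mapping $T$ with a fixed point and a contraction $g$, the viscosity method is
$$x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)Tx_n .$$
It is due to Halpern [11] for constant $g$ and to Moudafi [20] in general. Strong convergence theorems in Banach spaces appear in [26, 31]. Chang, Lee and Chan [4] used the method to solve $Sx=x$ and $0\in Ax$ together, where $S$ is nonexpansive. Li and Zhao [18] let the step size of the resolvent vary. Up to summable errors and a renaming of coefficients, their scheme is
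$$x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)S(\mathrm{Id}+r_nA)^{-1}x_n\big).\tag{1.1}$$
They proved strong convergence in uniformly smooth spaces when $r_n\to r>0$, which they call a strong restriction, and
$$\operatorname{Fix}(S(\mathrm{Id}+rA)^{-1})=\operatorname{Fix}(S)\cap A^{-1}(0)\ne\emptyset .$$

These hypotheses reduce (1.1) to one limiting mapping whose fixed points solve the problem. We ask what the method does when there is no such mapping, for instance when the step sizes or the operators are cycled or sampled and the equations are inconsistent. Periodic, independent and stationary ergodic Markov choices all fit the following setting.

**(T)** $\theta$ is an invertible ergodic measure-preserving transformation of a probability space $(\Omega,\mathcal F,\mathbb P)$. For each $\omega$, the mapping $T_\omega:C\to C$ is nonexpansive and $g_\omega:C\to C$ is a $\rho$-contraction, with $\rho$ independent of $\omega$. For each $x\in C$, the functions $\omega\mapsto T_\omega x$ and $\omega\mapsto g_\omega x$ are Bochner integrable.

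Put $T_n=T_{\theta^n\omega}$ and $g_n=g_{\theta^n\omega}$. Likewise, if a function $Y$ on $\Omega$ is introduced without a subscript, then $Y_n=Y\circ\theta^n$. We study
$$x_0\in C,\qquad x_{n+1}=\alpha_ng_nx_n+(1-\alpha_n)T_nx_n,\quad\forall n\ge0.\tag{1.2}$$
The role of a fixed point is taken by a *stationary orbit*: a measurable $Z:\Omega\to C$ with $Z_{n+1}=T_nZ_n$ almost surely (a.s.).

Several results on stationary sequences of mappings are known. If the mappings contract on average, a stationary orbit attracts all other orbits [6, 10]. Almost sure convergence for paracontractions with a common fixed point is proved in [19]. Without a common fixed point, [12] treats convergence in distribution for independent mappings of a Euclidean space that have an invariant measure. The multiplicative ergodic theorems of [9, 14] describe the direction of linear growth of products taken in the reverse order, $T_0T_1\cdots T_{n-1}x$. For linear mappings there is the pointwise theorem of Beck and Schwartz [2]. For nonlinear operators on function spaces, Cesàro means can fail to converge almost everywhere [17], while Wittmann [30] obtained a positive result for a class of order-preserving operators on scalar $L^1$.

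In this paper we prove a pointwise ergodic theorem for (1.2) under (E) and (T), for nonincreasing parameters with $\sum\alpha_n=\infty$ and $\alpha_n=O(1/n)$. Almost surely, the iterates either track a distinguished stationary orbit in norm or have norms tending to infinity in Cesàro mean (Theorem 2.1). The case $T_\omega=\mathrm{Id}$, with each $g_\omega$ constant and $\alpha_n=1/(n+2)$, is Birkhoff's theorem. Among nonincreasing, nonsummable null sequences, the condition $\alpha_n=O(1/n)$ is exact (Theorem 2.2). For integrably bounded $g_\omega$, Theorem 2.3 gives the speed of escape and, in uniformly convex spaces, its direction.

Let $\mathcal C=L^1(\Omega;C)$. We write $\|Y\|$ for the pointwise norm and $\|Y\|_p$ for the $L^p$ norm. For measurable $Y:\Omega\to C$ define
$$(\mathbf TY)(\theta\omega)=T_\omega Y(\omega),\qquad(\mathbf gY)(\theta\omega)=g_\omega Y(\omega).$$
Then
$$\|\mathbf TY-\mathbf TY'\|\circ\theta\le\|Y-Y'\|.\tag{1.3}$$
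Thus $\mathbf T$ is a nonexpansive self-mapping of $\mathcal C$, and similarly $\mathbf g$ is a $\rho$-contraction of $\mathcal C$. Stationary orbits are the measurable fixed points of $\mathbf T$.

If $Z,Z'$ are stationary orbits, then $\|Z-Z'\|\circ\theta\le\|Z-Z'\|$. Both sides have the same law, so they are equal a.s. By ergodicity,
$$\|Z-Z'\|\ \text{ is a.s. constant.}\tag{1.4}$$

We shall use the following lemmas.

**Lemma 1.1** ([5, Chapters I and II]). *Let the norm of $E$ be uniformly Gâteaux differentiable. Then $J$ is single-valued and norm-to-weak$^*$ uniformly continuous on bounded sets, and*
$$2\langle y-x,Jx\rangle\le\|y\|^2-\|x\|^2,\qquad\forall x,y\in E.\tag{1.5}$$
*If $\varphi_m,\varphi_m'$ are unit vectors of $E^*$ with $\|\varphi_m+\varphi'_m\|\to2$, then $\varphi_m-\varphi'_m\to0$ weak$^*$. In particular, $E^*$ is strictly convex.*

**Lemma 1.2** ([15, 25, 29]). *Let $K$ be a nonempty closed convex subset of a reflexive space with normal structure and a uniformly Gâteaux differentiable norm. Let $N:K\to K$ be nonexpansive.*

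(i) *If $K$ is bounded, then $N$ has a fixed point.*

(ii) *If $N$ has a fixed point and $u\in K$, then the solution of $x^t=tu+(1-t)Nx^t$ converges strongly, as $t\downarrow0$, to a fixed point $x$. Moreover, $\langle u-x,J(z-x)\rangle\le0$ for all $z\in\operatorname{Fix}(N)$.*

**Lemma 1.3.** *Under* (E), *the space $L^2(\Omega;E)$ is reflexive, has normal structure, and has a uniformly Gâteaux differentiable norm. Its duality mapping is $Y\mapsto J\circ Y$.*

*Proof.* Reflexivity is classical, and normal structure is proved in [27]. Fix $V\in L^2(\Omega;E)$. For $\|Y\|_2=1$ and $0<s\le1$, (1.5) gives
$$0\le\frac{\|Y+sV\|_2^2-\|Y\|_2^2}{2s}-\mathbb E\langle V,JY\rangle\le\mathbb E\langle V,J(Y+sV)-JY\rangle .$$
The event $\{\|Y\|>R\}$ has probability at most $R^{-2}$. By the Cauchy–Schwarz inequality, its contribution to the last expectation is small for large $R$, uniformly in $Y$ and $s$. On its complement the integrand is at most
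$$\sup_{\|y\|\le R}|\langle V,J(y+sV)-Jy\rangle|\le\|V\|(2R+\|V\|).$$
This supremum tends to $0$ pointwise as $s\downarrow0$, by Lemma 1.1. Dominated convergence finishes the proof. $\square$

**Lemma 1.4.** *Let $\gamma_n\in(0,1)$ and $\sum\gamma_n=\infty$. Suppose that real sequences satisfy $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\phi_n$.*

(i) *We have $\limsup s_n\le\limsup\phi_n$.*

(ii) *If $\{\gamma_n\}$ is nonincreasing, $M=\sup n\gamma_n<\infty$, and $\frac1n\sum_{k<n}\phi_k\to m\in\mathbb R$, then $\limsup s_n\le m$.*

*Proof.* Part (i) is standard; compare [31]. For (ii), we may assume that $m=0$ and that the recursion is an equality. Put $\Phi_n=\sum_{k<n}\phi_k$ and $\sigma_n=s_n-\gamma_n\Phi_n$. Then
$$\sigma_{n+1}=(1-\gamma_n)\sigma_n-\gamma_n^2\Phi_n+(\gamma_n-\gamma_{n+1})\Phi_{n+1}.$$
Fix $\varepsilon>0$ and put $\kappa_n=|\sigma_n|+\varepsilon n\gamma_n$. For large $n$ we have $|\Phi_n|\le\varepsilon n$, and therefore
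$$|s_n|\le\kappa_n,\qquad\kappa_{n+1}\le(1-\gamma_n)\kappa_n+\gamma_n(2M+1)\varepsilon .$$
Apply (i) and let $\varepsilon\to0$. $\square$

## 2. Main results

We consider two restrictions on the parameters:

(a) $\{\alpha_n\}\subset(0,1)$ is nonincreasing, $\lim_{n\to\infty}\alpha_n=0$ and $\sum_{n=0}^\infty\alpha_n=\infty$;

(b) $\sup_nn\alpha_n<\infty$.

**Theorem 2.1.** *Assume* (E), (T) *and* (a), *and let $\{x_n\}$ be defined by* (1.2).

(i) *Suppose that there is an integrable stationary orbit. Then exactly one stationary orbit $X$ satisfies*
$$\mathbb E\langle\mathbf gX-X,J(Z'-X)\rangle\le0\quad\text{for every stationary orbit }Z',\tag{2.1}$$
*and $\mathbb E\|x_n-X_n\|\to0$. If* (b) *also holds, then*
$$\lim_{n\to\infty}\|x_n-X_n\|=0\quad\text{a.s.}$$

(ii) *If there is no integrable stationary orbit, then $\frac1n\sum_{k<n}\|x_k\|\to\infty$ a.s.*

*Proof.* After a translation we may assume that $0\in C$. In Steps 1–3 we fix an integrable stationary orbit $Z$. By (1.4), every stationary orbit is then integrable, and (2.1) makes sense. Almost sure limits of iterates in these steps are taken under (b); limits in mean do not need it.

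For $U\in\mathcal C$ and $t\in(0,1)$, let $X^t\in\mathcal C$ be the unique solution of
$$X^t=tU+(1-t)\mathbf TX^t.\tag{2.2}$$
We first study the anchored iteration
$$y_{n+1}=\alpha_nU_{n+1}+(1-\alpha_n)T_ny_n.\tag{2.3}$$

*Step 1. Bounded anchors.* Suppose that $\|U-Z\|\le R$ a.s. and $y_0=Z$. By (1.3), $\|X^t-Z\|\le R$, $\|\mathbf TX^t-Z\|\le R$ and $\|y_n-Z_n\|\le R$.

The mapping $W\mapsto\mathbf T(Z+W)-Z$ is nonexpansive on $\{W\in L^2(\Omega;E):Z+W\in\mathcal C\}$. By (1.4), its fixed points correspond to all the stationary orbits. Lemmas 1.2 and 1.3 give a stationary orbit $QU$ with $\|X^t-QU\|_2\to0$ as $t\downarrow0$ and
$$\mathbb E\langle U-QU,J(Z'-QU)\rangle\le0\quad\text{for every stationary orbit }Z'.\tag{2.4}$$

In this step write $X=QU$, and define
$$\eta^t=2\sup_{\|h\|\le R}\big|\langle U-X,J(Z+h-X)\rangle-\langle U-X^t,J(Z+h-X^t)\rangle\big| ,$$
where $h$ ranges over $E$. A countable dense set of $h$ suffices, so $\eta^t$ is measurable. Also $\eta^t\le16R^2$. Every sequence $t\downarrow0$ has a subsequence along which $X^t\to X$ a.s., and along it $\eta^t\to0$ a.s. by Lemma 1.1. Hence
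$$\lim_{t\downarrow0}\mathbb E\eta^t=0.\tag{2.5}$$

Fix $t$ and put
$$\lambda=\frac{1-t}t,\qquad a_n=\|y_n-X_n\|^2,\qquad b_n=\|y_n-X^t_n\|^2 .$$
Since
$$y_{n+1}-X_{n+1}=(1-\alpha_n)(T_ny_n-T_nX_n)+\alpha_n(U_{n+1}-X_{n+1}),$$
inequality (1.5) yields
$$a_{n+1}\le(1-\alpha_n)a_n+2\alpha_n\langle U_{n+1}-X_{n+1},J(y_{n+1}-X_{n+1})\rangle.\tag{2.6}$$
By (2.2), $U_{n+1}-X^t_{n+1}=\lambda(X^t_{n+1}-T_nX^t_n)$. Using (1.5) again, and then the convexity of $\|\cdot\|^2$, we get
$$\begin{aligned}2\langle U_{n+1}-X^t_{n+1},J(y_{n+1}-X^t_{n+1})\rangle&\le\lambda\big(\|y_{n+1}-T_nX^t_n\|^2-b_{n+1}\big)\\&\le\lambda\big((1-\alpha_n)b_n+4R^2\alpha_n-b_{n+1}\big).\end{aligned}\tag{2.7}$$
The pairings in (2.6) and (2.7) differ by at most $\eta^t_{n+1}/2$. Put $\Lambda_n=a_n+\lambda\alpha_nb_n$. Since $\alpha_{n+1}\le\alpha_n$, the two estimates combine to give
$$\Lambda_{n+1}\le(1-\alpha_n)\Lambda_n+\alpha_n\big(\eta^t_{n+1}+4\lambda R^2\alpha_n\big).\tag{2.8}$$

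The forcing term in (2.8) does not involve the iterates, and its Cesàro means tend to $\mathbb E\eta^t$ a.s. by Birkhoff's theorem. Lemma 1.4(ii) gives $\limsup a_n\le\mathbb E\eta^t$ a.s. Taking expectations in (2.8) and using Lemma 1.4(i) gives $\limsup\mathbb Ea_n\le\mathbb E\eta^t$. Let $t\downarrow0$ along a sequence. By (2.5), $\|y_n-(QU)_n\|\to0$ a.s. and in mean.

*Step 2. Integrable anchors.* The solution of (2.2) depends nonexpansively on $U$ in the $L^1$ norm, and hence so does $QU$. For arbitrary $U\in\mathcal C$, let $U^R=U$ where $\|U-Z\|\le R$, and $U^R=Z$ elsewhere. Then $\|U-U^R\|_1\to0$ as $R\to\infty$. Thus $Q$ extends to a nonexpansive mapping of $\mathcal C$ into the closed set of stationary orbits. By (1.4),
$$\|QU-QU^R\|\le\|U-U^R\|_1\quad\text{a.s.}$$
Lemma 1.1 and dominated convergence show that (2.4) holds for all $U\in\mathcal C$.

Let $\{y_n\}$ satisfy (2.3) with any $y_0\in\mathcal C$, and let $\{y_n^R\}$ be the sequence of Step 1 for $U^R$. Then
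$$\|y_{n+1}-y^R_{n+1}\|\le(1-\alpha_n)\|y_n-y_n^R\|+\alpha_n\|U_{n+1}-U^R_{n+1}\|.\tag{2.9}$$
Birkhoff's theorem, Lemma 1.4 and Step 1 give
$$\limsup_{n\to\infty}\|y_n-(QU)_n\|\le2\|U-U^R\|_1\quad\text{a.s.},$$
and the same bound holds for the expectations. Letting $R\to\infty$, we find that $\|y_n-(QU)_n\|\to0$ a.s. and in mean.

*Step 3. The viscosity term.* We use Suzuki's reduction [28]. The $\rho$-contraction $Q\mathbf g$ of $\mathcal C$ has a fixed point $X$, which satisfies (2.1) by (2.4). If $X'$ also satisfies (2.1), then adding the two inequalities gives $\delta^2\le\rho\delta^2$ for the constant $\delta=\|X-X'\|$. Hence $X'=X$.

Take $U=\mathbf gX$ and $y_0=x_0$ in (2.3). Then $U_{n+1}=g_nX_n$, so
$$\|x_{n+1}-y_{n+1}\|\le\big(1-(1-\rho)\alpha_n\big)\|x_n-y_n\|+\rho\alpha_n\|y_n-X_n\| .$$
Step 2 and Lemma 1.4(i) complete the proof of (i).

*Step 4. A bound in $L^1$.* To prove (ii), suppose that $\liminf\frac1n\sum_{k<n}\|x_k\|<\infty$ with positive probability. We shall construct an integrable stationary orbit.

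Let $W^t$ solve (2.2) with $U=0$, where $t\in\{1/2,1/3,\dots\}$. Put $\xi(\omega)=\|T_\omega0\|+\|g_\omega0\|$. Almost surely,
$$x_{k+1}-W^t_{k+1}=(1-t)(T_kx_k-T_kW^t_k)+tT_kx_k+\alpha_k(g_kx_k-T_kx_k).$$
Taking norms and summing, we obtain
$$t\sum_{k<n}\|x_k-W_k^t\|\le\|x_0-W^t\|+\sum_{k<n}(t+2\alpha_k)(\|x_k\|+\xi_k).$$
Choose one $\omega$ at which these inequalities hold, the lower limit has a finite value $M$, and Birkhoff's theorem holds for $\xi$ and for all $\|W^t\|$. Divide by $tn$ and let $n\to\infty$ along a subsequence realizing $M$. Since $\alpha_k\to0$, we get
$$\|W^t\|_1\le2M+\mathbb E\xi,\qquad\text{and so}\qquad\|\mathbf TW^t-W^t\|_1=\frac t{1-t}\|W^t\|_1\to0\quad(t\to0).\tag{2.10}$$

*Step 5. An invariant set.* Bounded subsets of $L^1$ need not be relatively weakly compact, so we localize the asymptotic radius of $\{W^t\}$. Fix a free ultrafilter on $\{1/2,1/3,\dots\}$. For measurable $Y:\Omega\to C$ and $R\in\mathbb N$, let $\psi_R(Y)$ be the weak limit in $L^2(\Omega)$, along this ultrafilter, of $\min\{\|Y-W^t\|,R\}$. Put $\psi(Y)=\sup_R\psi_R(Y)$. Weak limits preserve almost sure inequalities. Hence, a.s.,
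$$\psi(Y)\le\psi(Y')+\|Y-Y'\|,\qquad\|Y-Y'\|\le\psi(Y)+\psi(Y'),\tag{2.11}$$
$$\psi\Big(\frac{Y+Y'}2\Big)\le\frac{\psi(Y)+\psi(Y')}2,\qquad\psi(\mathbf TY)\circ\theta\le\psi(Y).\tag{2.12}$$
Here (2.11) comes from the triangle inequality. The first part of (2.12) comes from
$$2\min\{(a+b)/2,R\}\le\min\{a,2R\}+\min\{b,2R\},\qquad a,b\ge0,$$
and the second from (1.3) and (2.10). By (2.10) and monotone convergence, $\mathbb E\psi(0)<\infty$.

Choose $K$ such that $B=\{\psi(0)\le K\}$ has positive probability. Let $\mathcal K$ be the set of measurable $Y:\Omega\to C$ with $\psi(Y)\le K$ a.s. By (2.12), $\psi(\mathbf T^n0)\le K$ on $\theta^nB$. By ergodicity, the sets $\theta^nB$, $n\ge0$, cover $\Omega$ up to a null set. Define
$$Y^*=\mathbf T^n0\quad\text{on }\ \theta^nB\setminus\bigcup_{0\le k<n}\theta^kB.$$
The first inequality in (2.11) shows that $Y^*\in\mathcal K$.

By (2.11) and (2.12), $\mathcal K-Y^*$ is a bounded closed convex subset of $L^2(\Omega;E)$, and $\mathbf T\mathcal K\subset\mathcal K$. Lemmas 1.2(i) and 1.3 give a fixed point $Z\in\mathcal K$ of $\mathbf T$. It is integrable, because $\|Z\|\le K+\psi(0)$. This proves (ii). $\square$

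The next theorem shows that (b) cannot be weakened, even for independent and very simple mappings.

**Theorem 2.2.** *Let $\{\alpha_n\}$ satisfy* (a) *but not* (b). *There is an independent, identically distributed sequence of metric projections onto affine hyperplanes of $\ell^2$, satisfying* (T) *with $g_\omega=0$, that has exactly one stationary orbit $X$. This orbit is square integrable, and the sequence* (1.2) *satisfies*
$$\limsup_{n\to\infty}\|x_n-X_n\|\ge1-e^{-1}\quad\text{a.s.}$$

*Proof.* By monotonicity and the failure of (b), there are integers $N_1<N_2<\cdots$ with $N_k\alpha_{2N_k}\ge4^{k+1}$. Put
$$p_k=\frac k{N_k},\qquad q_k=\frac{2^k}{N_k},\qquad m_k=\Big\lceil\frac1{\alpha_{2N_k}}\Big\rceil\le4^{-k}N_k .$$
Then $\sum_{k\ge1}(p_k+q_k)\le1/2$ and $m_k\to\infty$.

For $k\ge0$ and $i\in\{0,1\}$, let $P_{k,i}$ be the projection onto $\{x:x(k)=i\}$. It overwrites the $k$th coordinate with $i$. Let $T_n$, $n\in\mathbb Z$, be independent. For $k\ge1$, each $T_n$ equals $P_{k,1}$ with probability $p_k$ and $P_{k,0}$ with probability $q_k$. It equals $P_{0,0}$ with the remaining probability.

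The $k$th coordinate of a stationary orbit must be the value most recently written there. This determines $X$, and $X$ lies in $\ell^2$ a.s. because
$$\mathbb E\|X\|^2=\sum_{k\ge1}\frac{p_k}{p_k+q_k}\le\sum_{k\ge1}k2^{-k}<\infty .$$

Let $\nu_k$ be the first $n\ge0$ with $T_n=P_{k,1}$. Then $\mathbb P(\nu_k\ge N_k)\le e^{-k}$. The probability that one of the next $m_k$ mappings overwrites coordinate $k$ is at most $m_k(p_k+q_k)\le2^{1-k}$. By the Borel–Cantelli lemma, almost surely neither event occurs for large $k$. For such $k$ and $n=\nu_k+m_k+1$, we have $X_n(k)=1$, whereas
$$x_n(k)=\prod_{j=\nu_k}^{\nu_k+m_k}(1-\alpha_j)\le(1-\alpha_{2N_k})^{m_k}\le e^{-1}.$$
These times $n$ tend to infinity, which proves the assertion. $\square$

We turn to the rate of escape. Define $\tau_0=0$ and $\tau_{n+1}=(1-\alpha_n)(\tau_n+1)$. Thus $\tau_n=n$ if all $\alpha_n=0$, and $\tau_n=n/2$ if $\alpha_n=1/(n+2)$. Put
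$$\ell=\inf_{Y\in\mathcal C}\|\mathbf TY-Y\|_1,\qquad\mathcal D=\overline{\operatorname{conv}}\,\big\{\mathbb E[T_\omega Y(\omega)-Y(\omega)]:Y\in\mathcal C\big\}.$$

**Theorem 2.3.** *Assume* (E) *and* (T), *and suppose that $\sup_{x\in C}\|g_\omega x\|\le\xi(\omega)$ for an integrable $\xi$. Let $\{\alpha_n\}\subset[0,1)$ satisfy* (b), *and let $\{x_n\}$ be defined by* (1.2).

(i) *Almost surely, $\|x_n\|/\tau_n\to\ell$.*

(ii) *If $E$ is uniformly convex, there is a measurable $V:\Omega\to E$, not depending on $x_0$, $g$ or $\{\alpha_n\}$, such that $\|x_n/\tau_n-V_n\|\to0$ a.s.*

(iii) *If each $T_\omega$ is a finite composition of averaged or firmly nonexpansive self-mappings of $C$, then $\ell=\operatorname{dist}(0,\mathcal D)$. If, in addition, $E$ is uniformly convex, then $x_n/\tau_n$ converges strongly a.s. to the element of least norm of $\mathcal D$.*

*The set $\mathcal D$ depends only on the law of the single random mapping $T_\omega$.*

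*Proof.* Again we may assume that $0\in C$. Let $q(\omega,y)$ be real valued, integrable in $\omega$, and Lipschitz in $y\in C$ uniformly in $\omega$. Then
$$\inf_{Y\in\mathcal C}\mathbb E\,q(\omega,Y(\omega))=\mathbb E\inf_{y\in C}q(\omega,y).\tag{2.13}$$
To see this, minimize over the first $m$ points of a dense sequence in $C$ and use monotone convergence. In particular,
$$\inf_{v\in\mathcal D}\langle v,\varphi\rangle=\mathbb E\inf_{y\in C}\langle T_\omega y-y,\varphi\rangle,\qquad\forall\varphi\in E^*,$$
which proves the last assertion.

For $Y\in\mathcal C$ and $d=\|\mathbf TY-Y\|$, (1.3) gives
$$\|\mathbf T^m0\|\le\|Y\|+\|Y_{-m}\|+\sum_{0\le k<m}d_{-k}.\tag{2.14}$$
The right side, divided by $m$, tends to $\mathbb Ed$ a.s. and in $L^1$.

*Step 1. A stationary family of functionals.* Suppose that $\ell>0$. We claim that there are a measurable $f:\Omega\to E^*$ with $\|f\|=1$ a.s. and an integrable function $c$ with $\mathbb Ec=\ell$ such that, a.s.,
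$$\langle T_\omega y,f(\theta\omega)\rangle\ge\langle y,f(\omega)\rangle+c(\omega),\qquad\forall y\in C.\tag{2.15}$$

We begin with the construction of [7, 16], carried out in $L^1(\Omega;E)$. Let $W^t\in\mathcal C$ solve $W^t=(1-t)\mathbf TW^t$. Then $t\|W^t\|_1\ge(1-t)\ell$. Hence the function $H^t(Y)=\|Y-W^t\|_1-\|W^t\|_1$ satisfies
$$H^t((1-t)\mathbf TY)\le(1-t)(H^t(Y)-\ell),\qquad\forall Y\in\mathcal C.$$
Let $H$ be a pointwise limit of $H^t$ along an ultrafilter as $t\downarrow0$. It is convex and $1$-Lipschitz on $L^1(\Omega;E)$, and
$$H(0)=0,\qquad H(\mathbf TY)\le H(Y)-\ell,\quad\forall Y\in\mathcal C.\tag{2.16}$$

Let $\mathcal G$ be the convex set of all $f\in L^\infty(\Omega;E^*)=L^1(\Omega;E)^*$ for which $H+\mathbb E\langle\cdot,f\rangle$ is bounded below. Every $f\in\mathcal G$ has $\|f\|\le1$ a.s. By (2.16),
$$\liminf_{m\to\infty}\tfrac1m\mathbb E\langle\mathbf T^m0,f\rangle\ge\ell .$$
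Together with (2.14), this gives $\ell\le\mathbb E\|f\|\cdot\|\mathbf TY-Y\|_1$ for every $Y\in\mathcal C$. Taking the infimum over $Y$, we see that $\|f\|=1$ a.s. Since $E^*$ is strictly convex, $\mathcal G$ has at most one element.

On the other hand, $H$ has a subgradient at every point, and its negative belongs to $\mathcal G$. Thus $\mathcal G=\{f\}$ and every point minimizes $H+\mathbb E\langle\cdot,f\rangle$. Hence $H=-\mathbb E\langle\cdot,f\rangle$. By (2.16) and the definition of $\ell$,
$$\inf_{Y\in\mathcal C}\mathbb E\langle\mathbf TY-Y,f\rangle=\ell.\tag{2.17}$$
The claim follows from (2.13) with $q(\omega,y)=\langle T_\omega y,f(\theta\omega)\rangle-\langle y,f(\omega)\rangle$ and $c=\inf_yq(\cdot,y)$.

*Step 2. Proof of* (i) *and* (ii). Put $\pi_{k,n}=\prod_{j=k}^{n-1}(1-\alpha_j)$, so that $\tau_n=\sum_{k<n}\pi_{k,n}$. By (b), these products are bounded away from $0$ for $n/2\le k<n$ and large $n$. Hence $\liminf\tau_n/n>0$. The numbers $\pi_{k,n}\in[0,1]$ are nondecreasing in $k$. Summation by parts and Birkhoff's theorem therefore give, for every integrable $\phi$,
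$$\sum_{k<n}\pi_{k,n}\phi_k=\tau_n\mathbb E\phi+o(n),\qquad\sum_{k<n}\alpha_k|\phi_k|=o(n),\qquad\phi_n=o(n)\quad\text{a.s.}\tag{2.18}$$

For $Y$ and $d$ as in (2.14),
$$\|x_{n+1}-Y_{n+1}\|\le(1-\alpha_n)\big(\|x_n-Y_n\|+d_{n+1}\big)+\alpha_n\big(\xi_n+\|Y_{n+1}\|\big).$$
Iterating and using (2.18), we get $\limsup\|x_n\|/\tau_n\le\mathbb Ed$ a.s. Taking $Y$ from a minimizing sequence gives the upper bound $\ell$. If $\ell=0$, this proves (i), and (ii) with $V=0$.

If $\ell>0$, then (2.15) gives
$$\langle x_{n+1},f_{n+1}\rangle\ge(1-\alpha_n)\big(\langle x_n,f_n\rangle+c_n\big)-\alpha_n\xi_n .$$
By (2.18), $\liminf\langle x_n,f_n\rangle/\tau_n\ge\ell$ a.s., which proves (i). If $E$ is uniformly convex, put $V=\ell J^{-1}f$. Then $\|V_n\|=\ell$, and evaluation of $f_n$ shows that $\|x_n/\tau_n+V_n\|\to2\ell$. Uniform convexity gives (ii).

*Step 3. Proof of* (iii). Since $\mathbb E[T_\omega Y(\omega)-Y(\omega)]=\mathbb E[\mathbf TY-Y]$, we have $\operatorname{dist}(0,\mathcal D)\le\ell$. This settles the case $\ell=0$. Suppose that $\ell>0$. We show that $f$ is constant.

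Fix $\omega$ outside a suitable null set and put $z_m^0=(\mathbf T^m0)(\omega)$. By (2.14), $\|z_m^0\|\le m\ell+o(m)$. By (2.15),
$$\langle z_m^0,f(\omega)\rangle\ge\sum_{k=1}^mc_{-k}=m\ell+o(m).$$
Write $T_\omega=G_p\cdots G_1$, with each factor averaged or firmly nonexpansive, and put $z_m^i=G_iz_m^{i-1}$. Then $\|z_m^i\|\le\|z_m^{i-1}\|+\|G_i0\|$. Also $\langle z_m^p,f(\theta\omega)\rangle\ge m\ell+o(m)$ by (2.15). Hence $\|z_m^i\|/m\to\ell$ for $0\le i\le p$. Moreover,
$$\|z_m^{i-1}+z_m^i\|/m\to2\ell,\qquad1\le i\le p.\tag{2.19}$$
If $G_i$ is firmly nonexpansive, this follows from the definition with $y=0$ and $s=1/2$. If $G_i=(1-\beta)\mathrm{Id}+\beta N$, then $\|Nz_m^{i-1}\|\le m\ell+o(m)$. A unit functional norming $z_m^i$ must therefore take the value $m\ell+o(m)$ at $z_m^{i-1}$, and (2.19) follows again.

For $1\le i\le p$, let $\varphi_m^i$ be a unit functional norming $z_m^{i-1}+z_m^i$. Put $\varphi_m^0=f(\omega)$ and $\varphi_m^{p+1}=f(\theta\omega)$. For $0\le i\le p$, both $\varphi_m^i$ and $\varphi_m^{i+1}$ take the value $m\ell+o(m)$ at $z_m^i$. Thus $\|\varphi_m^i+\varphi_m^{i+1}\|\to2$, and Lemma 1.1 gives $\varphi_m^i-\varphi_m^{i+1}\to0$ weak$^*$. Summing over $i$, we obtain $f(\omega)=f(\theta\omega)$. By ergodicity, $f$ is a.s. constant.

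Now (2.17) shows that $\langle v,f\rangle\ge\ell$ for all $v\in\mathcal D$, so $\operatorname{dist}(0,\mathcal D)=\ell$. If $E$ is uniformly convex, the element $v$ of least norm satisfies $\langle v,f\rangle=\|v\|=\ell$. Hence $v=\ell J^{-1}f=V$. $\square$

We record three consequences. The first is a nonlinear form of the Beck–Schwartz theorem.

**Corollary 2.4.** *Assume* (E) *and* (T), *and suppose that there is an integrable stationary orbit. For $U\in\mathcal C$, define*
$$Y^{(0)}=U,\qquad Y^{(n+1)}=\frac1{n+2}U+\frac{n+1}{n+2}\mathbf TY^{(n)},\quad\forall n\ge0.$$
*Then $Y^{(n)}$ converges strongly almost everywhere to a stationary orbit.*

*Proof.* The sequence $y_n=Y^{(n)}\circ\theta^n$ satisfies (2.3) with $\alpha_n=1/(n+2)$. For these parameters, (2.8) for the anchor $U^R$ and (2.9) give
$$(n+1)\|y_n^R-(QU^R)_n\|^2\le\Lambda_0+\sum_{k=1}^n\Big(\eta_k^t+\frac{4\lambda R^2}{k+1}\Big),$$
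$$(n+1)\|y_n-y_n^R\|\le\|U-Z\|+\sum_{k=1}^n\|U_k-U_k^R\| .$$
Compose both inequalities with $\theta^{-n}$ and apply Birkhoff's theorem to $\theta^{-1}$. This yields
$$\limsup_{n\to\infty}\|Y^{(n)}-QU\|\le(\mathbb E\eta^t)^{1/2}+2\|U-U^R\|_1\quad\text{a.s.}$$
Let $t\downarrow0$ and then $R\to\infty$. $\square$

**Corollary 2.5.** *Assume* (E), (a) *and* (b). *Let $A$ be $m$-accretive with $C=\overline{D(A)}$ convex. Let $S:C\to C$ be nonexpansive, let $g:C\to C$ be a contraction, and put $F=\operatorname{Fix}(S)\cap A^{-1}(0)$. Let $\{(r_n,\beta_n)\}$ be a stationary ergodic sequence in $(0,\infty)\times(0,1)$, and define $\{x_n\}$ by* (1.1).

(i) *If $C$ is bounded or $F\ne\emptyset$, then $\|x_n-X_n\|\to0$ a.s., where $X$ is the stationary orbit determined by* (2.1).

(ii) *If $F\ne\emptyset$ and $E$ is strictly convex, then $x_n$ converges strongly a.s. to the unique $x^*\in F$ such that*
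$$\langle g(x^*)-x^*,J(z-x^*)\rangle\le0,\qquad\forall z\in F.$$

*Proof.* Extend the sequence to a two-sided stationary one and put
$$T_n=\beta_n\mathrm{Id}+(1-\beta_n)S(\mathrm{Id}+r_nA)^{-1}.$$
The resolvent is continuous in $r$, and in both cases of (i) the function $\omega\mapsto T_\omega x$ is bounded. Thus (T) holds. If $C$ is bounded, Theorem 2.1(ii) forces an integrable stationary orbit to exist. If $F\ne\emptyset$, each point of $F$ is one. This proves (i).

For (ii), let $Z$ be a stationary orbit and $z\in F$. By (1.4), $\|Z_{n+1}-z\|=\|Z_n-z\|$. Strict convexity gives $S(\mathrm{Id}+r_nA)^{-1}Z_n=Z_n$. Hence $Z_{n+1}=Z_n$, and $Z$ is constant. It also follows that $\|(\mathrm{Id}+r_nA)^{-1}Z-z\|=\|Z-z\|$. Firm nonexpansiveness and strict convexity give $(\mathrm{Id}+r_nA)^{-1}Z=Z$. So the stationary orbits are exactly the points of $F$, and (ii) follows from (i). $\square$

**Corollary 2.6.** *Let $E$ be separable and uniformly convex, with a uniformly Gâteaux differentiable norm. Let $A_1,\dots,A_p$ be $m$-accretive, and let $\{i_n\}$ be a stationary ergodic sequence in $\{1,\dots,p\}$ with $\mu_i=\mathbb P(i_0=i)>0$. If $x_0\in E$ and $x_{n+1}=(\mathrm{Id}+A_{i_n})^{-1}x_n$, then $-x_n/n$ converges strongly a.s. to the element of least norm of*
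$$\overline{\operatorname{conv}}\,\sum_{i=1}^p\mu_i\operatorname{Ran}(A_i).$$

*Proof.* The range of $\mathrm{Id}-(\mathrm{Id}+A_i)^{-1}$ is $\operatorname{Ran}(A_i)$. By (2.13), the displayed set is therefore $-\mathcal D$. Apply Theorem 2.3(iii) with $C=E$, $g_\omega=0$ and $\alpha_n=0$. $\square$

**Remark 2.7.** Two further hypotheses are essential.

The stationary orbit in Theorem 2.1(i) must be integrable. Let $\{Z_n\}$ be a stationary ergodic birth and death chain on $\mathbb N$ with infinite mean, and put $T_nx=x+Z_{n+1}-Z_n$ on $\mathbb R$. The stationary orbits are the translates of $Z$. For $g_\omega=0$, $x_0=0$ and $\alpha_n=1/(n+2)$, we have
$$x_n-Z_n=-\frac1{n+1}\sum_{k=0}^nZ_k\to-\infty\quad\text{a.s.}$$

Theorem 2.3(iii) fails for general nonexpansive mappings. For $T_nx=\pm(|x|+1)$ with independent fair signs, $\ell=1$ while $\mathcal D=\mathbb R$.

**Remark 2.8.** Corollary 2.5 requires neither convergence of $\{r_n\}$ nor the identity between fixed point sets assumed in [18]. It does not contain the theorem of [18], which allows nonseparable spaces, nonstationary coefficients and more general $\{\alpha_n\}$.

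For bounded $C$, convergence in mean is what the deterministic theory suggests when applied to $\mathbf T$ in $L^2(\Omega;E)$. Comparing iterates with the curve (2.2) goes back at least to [26]. The new points in Theorem 2.1 are almost sure convergence under a first moment, obtained from (2.8), and the alternative (ii). Condition (b) is analogous to the condition of [13] for weighted averages of independent integrable variables.

For linear $T_\omega$, the functions in Corollary 2.4 are the averages $\frac1{n+1}\sum_{k=0}^n\mathbf T^kU$, which [2] treats in all reflexive spaces. For a single mapping and $\alpha_n=0$, Theorem 2.3 reduces to results of [16, 23, 24]. Its periodic Hilbert space case is closely related to the range formula of [1]. See also [22] for random coordinate updates, and [3] for the relation between drift and displacement for cocycles of isometries.

Normal structure enters only through the fixed point property of $L^2(\Omega;E)$. The recent preprint [21] asserts this property for all reflexive spaces, which would make that assumption superfluous. Nothing above depends on it. We have not determined which nonmonotone sequences $\{\alpha_n\}$ give almost sure convergence.
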